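# Prescribing Optimal μ-Distributions: What the Weighted Hypervolume Indicator Can Express on a Bi-objective Front

Claude

*Autonomous unpublished manuscript*

**Abstract**

The weighted hypervolume indicator lets a user influence where the μ points of an optimal set lie on the Pareto front. Existing theory describes this influence mainly through a limit density. We ask the exact inverse question: if a set of μ points and a hypervolume value are prescribed for every μ, when does a single weight make all these sets the unique optimal μ-distributions, with these values?

We answer the question for connected bi-objective fronts whose slope is continuous and negative between the extremes, and for reference points weakly dominated by the nadir point. A positive, locally integrable weight exists if and only if the sets interlace (in a weak form of Stieltjes' property of the zeros of orthogonal polynomials), the sets become dense, and the values are bounded and strictly concave in μ. Positions and values can thus be chosen independently. For smooth fronts with finite nonzero slope and the nadir point as reference point, we also characterize what smooth weights can realize. For finitely many prescribed sets, strict interlacing is the only condition. For all μ at once, the one further condition is that positions and values have asymptotic expansions of a specified form.

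*Key words:* multiobjective optimization, weighted hypervolume indicator, optimal μ-distributions, preference articulation, interlacing

## 1. Introduction

A hypervolume-based optimizer with population size μ aims at an *optimal μ-distribution*, a set of μ points that maximizes the indicator (Auger et al., 2009b). The weighted hypervolume indicator (Zitzler et al., 2007) allows the user to move this target by choosing a weight $w$ on the objective space. It is therefore natural to ask which targets can be reached.

For a bi-objective front $y=f(x)$, Auger et al. (2012) derive a recurrence between neighboring optimal points. Assuming that a regular limit density exists, they find it to be proportional to $\sqrt{-f'(x)\,w(x,f(x))}$. Read backwards, this formula provides a weight for a desired density (Auger et al., 2009a). Brockhoff et al. (2013) give practical ways of turning preferences into weights. Exact optimal sets are known in special cases, such as linear and reciprocal fronts (Brockhoff, 2010; Friedrich et al., 2009). Recently, Wittmann and Boehmer (2026) characterized axiomatically the indicators that measure the dominated region and its projections. To our knowledge, the families of sets that can be *optimal* for a weighted hypervolume have not been characterized.

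The density uses only the values of $w$ on the front. It does not tell how much control the rest of $w$ offers, or how the optimal sets for different μ are tied to each other. We settle both points for a given bi-objective front satisfying the assumptions of Sec. 2. Specifically, we

- characterize the sequences of sets and values that arise as the unique optimal μ-distributions and the optimal values of one positive, locally integrable weight (Theorem 1);
- characterize what smooth weights can realize, for finitely many sets (Theorem 2) and for all μ simultaneously (Theorem 3), when the front is smooth with finite nonzero slope and the reference point is the nadir point;
- apply these results to zeros of orthogonal polynomials, to greedy selection, and to exactly equidistant points.

Several ingredients are classical. The necessity of concavity and interlacing rests on the exchange argument known from shortest $k$-link paths with Monge costs (Aggarwal et al., 1994) and from the Frenkel–Kontorova model (Aubry and Le Daeron, 1983). Brank and Hočevar (2026) study the corresponding finite problem of stabbing intervals. Our Lemma 2 is a variant of the representation of semiorders by unit intervals (Scott and Suppes, 1958; Roberts, 1969). The expansions in Theorem 3 are analogous to those for convex billiards (Lazutkin, 1973; Marvizi and Melrose, 1982). The main contribution is the converse direction, that no further constraint exists. It is similar in spirit to the theorem of Wendroff (1961) that two strictly interlacing sets of consecutive sizes are zeros of orthogonal polynomials for a common measure.

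Section 2 fixes the setting. General weights are treated in Sec. 3 and smooth weights in Sec. 4. Section 5 contains the applications and Sec. 6 concludes. The longer proofs are collected in the appendix.

## 2. The Hypervolume as a Measure on Intervals: Setting and Notations

Both objectives are minimized. The front is the graph of a continuous function $f:[x_{\min},x_{\max}]\to\mathbb R$ that has a continuous, negative derivative on $]x_{\min},x_{\max}[$. Points of the front are identified with their first coordinates. The reference point $r$ satisfies $r_1\ge x_{\max}$ and $r_2\ge f(x_{\min})$, with equality in both for the nadir point.

As in Auger et al. (2012), a *weight* is a function $w:\mathbb R^2\to\mathbb R_{>0}$ that is integrable on bounded sets. The indicator $I_{H,w}(P)$ is the integral of $w$ over the vectors that are weakly dominated by a point of $P$ and weakly dominate $r$.

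Put $\alpha=x_{\min}-(r_2-f(x_{\min}))$ and $\beta=r_1$. Continue $f$ to the left with slope $-1$, so that $f(\alpha)=r_2$. The front point $x$ weakly dominates the vector $(t,f(s))$ if and only if $s\le x\le t$. Hence $I_{H,w}=I_u$, where

$$
I_u(P)=\iint_\Delta u(s,t)\,\mathbf 1\{P\cap[s,t]\neq\emptyset\}\,ds\,dt,\qquad u(s,t)=w(t,f(s))\,|f'(s)|, \tag{1}
$$

and $\Delta=\{(s,t):\alpha<s<t<\beta,\ s<x_{\max},\ t>x_{\min}\}$. Conversely, every integrable $u$ that is positive almost everywhere on $\Delta$ comes from a weight, up to a null set. We set $u=0$ outside $\Delta$. We also use Eq. 1, which is linear in $u$, for functions $u\ge0$.

A *μ-set* consists of μ distinct points of $[x_{\min},x_{\max}]\,\cap\,]\alpha,\beta[$. Optimal μ-distributions exist and their values increase strictly with μ (Auger et al., 2012, Theorem 1 and Proposition 2). They are therefore μ-sets.

The *nodes* of a μ-set $P$ are $\alpha=x_0<x_1<\dots<x_\mu<x_{\mu+1}=\beta$, where $x_1,\dots,x_\mu$ are its points. Its *gaps* are the closed intervals $[x_i,x_{i+1}]$. Then

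$$
I_u(P)=c(\alpha,\beta)-\sum_{i=0}^{\mu}c(x_i,x_{i+1}),\qquad c(a,b)=\iint_{a<s<t<b}u(s,t)\,ds\,dt. \tag{2}
$$

We call $c$ the *cost* associated with $u$, and the sum in Eq. 2 the *loss* of $P$.

From now on, $P_\mu$ denotes a μ-set with nodes $x_i^\mu$, and $V_\mu$ a real number. We put $P_0=\emptyset$ and $V_0=0$.

**Definition 1** (Realization). *A weight* realizes *the sequence $(P_\mu,V_\mu)_{\mu\ge1}$ if, for every μ, the set $P_\mu$ is the only optimal μ-distribution and $I_{H,w}(P_\mu)=V_\mu$.*

## 3. Characterization of Realizable Distributions for General Weights

**Theorem 1** (General weights). *A sequence $(P_\mu,V_\mu)_{\mu\ge1}$ is realized by some weight if and only if the following conditions hold.*

- **(I)** *Interlacing: for $j<k$, no gap of $P_j$ is a proper subset of a gap of $P_k$.*
- **(D)** *Denseness: every subinterval of $[x_{\min},x_{\max}]$ of positive length meets $P_\mu$ for all large μ.*
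- **(C)** *Concavity: $(V_\mu)$ is bounded, and $a_k:=2V_k-V_{k-1}-V_{k+1}>0$ for all $k\ge1$.*

None of the conditions involves the shape of the front, and none links the positions to the values.

**Example 1.** *Interlacing of consecutive sizes is not enough. On $[0,1]$, consider $\{0.4,0.6\}$, $\{0.2,0.5,0.8\}$ and $\{0.1,0.3,0.7,0.9\}$. The points of each set alternate with those of the next. Since $[0.4,0.6]\subset[0.3,0.7]$, the three sets are not part of any realizable sequence.*

### 3.1. Necessary Conditions

Write $\wedge$ and $\vee$ for minimum and maximum. For $a\le a'$ and $b\le b'$ in $[\alpha,\beta]$,

$$
c(a\wedge b,a'\wedge b')+c(a\vee b,a'\vee b')\le c(a,a')+c(b,b'). \tag{3}
$$

Indeed, the two sides coincide unless the intervals are nested. If, say, $a\le b\le b'\le a'$, their difference is the integral of $u$ over $[a,b]\times[b',a']$.

We pad node sequences by $x_i=\alpha$ for $i<0$ and $x_i=\beta$ for $i>\mu+1$, which does not change the loss.

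**Lemma 1** (Exchange). *Let $P$ and $Q$ be optimal distributions, of any sizes, with nodes $x_i$ and $y_i$. Let $m\ge0$, $1\le p\le|P|+1$, $p+m\le|Q|+1$, and $x_p\le y_{p+m}$. For all $i<p$, replace the pair $(x_i,y_{i+m})$ by $(x_i\wedge y_{i+m},\,x_i\vee y_{i+m})$. The resulting sequences describe optimal distributions of sizes $|P|$ and $|Q|$.*

*Proof.* The pair with index $p$ is already ordered. Hence the new sequences are nondecreasing, and by Eq. 3 the sum of the two losses does not increase. By the restrictions on $m$ and $p$, the sequences still list $|P|$ and $|Q|$ front points between their entries $\alpha$ and $\beta$. Neither loss can decrease, so both are unchanged. □

*Proof of Theorem 1, necessity.* By uniqueness, the exchange in Lemma 1 changes nothing. Its hypotheses therefore imply $x_i\le y_{i+m}$ for all $i\le p$.

(I) Let $x_i$ and $y_i$ be the nodes of $P_j$ and $P_k$, where $j<k$. We apply the lemma to the pair $(P_k,P_j)$ with $m=0$ at the index $j+1$, where $y_{j+1}<\beta=x_{j+1}$. This gives

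$$
y_i\le x_i\qquad(i\le j+1). \tag{4}
$$

Suppose that $[x_p,x_{p+1}]\subseteq[y_q,y_{q+1}]$. Then $y_{p+1}\le x_{p+1}\le y_{q+1}$, so $m=q-p\ge0$. The lemma for $(P_j,P_k)$ at the index $p+1$ yields $x_p\le y_q$, and hence $x_p=y_q$. The interval model is symmetric under reflection of the axis, so also $x_{p+1}=y_{q+1}$.

(C) The values lie between $0$ and $c(\alpha,\beta)$. Let now $x_i$ and $y_i$ be the nodes of $P_{k-1}$ and $P_{k+1}$. Each of the sequences $(x_i\wedge y_{i+1})_i$ and $(x_i\vee y_{i+1})_i$ lists $k$ front points, so Eq. 3 gives $V_{k-1}+V_{k+1}\le2V_k$. In case of equality both lists are optimal and thus equal to $P_k$. This is impossible, because together they contain the $k+1$ points of $P_{k+1}$.

(D) By dominated convergence in Eq. 1, the loss of μ equally spaced points of $[x_{\min},x_{\max}]$ tends to zero. So does the loss of $P_\mu$. A set that misses $[a,b]\subseteq[x_{\min},x_{\max}]$, where $a<b$, has loss at least $c(a,b)>0$. □

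### 3.2. Construction of the Weight

We build the weight from pieces for which *all* prescribed sets are optimal at once. A set of $j$ points meets at most $\min(j,k)$ out of $k$ disjoint intervals, so we look for intervals on which every $P_j$ attains this bound.

**Definition 2** (Frame). *A $k$-frame is a tuple $\alpha<y_0<\dots<y_k<\beta$ such that every $P_j$, $j\ge1$, meets exactly $\min(j,k)$ of the $k$* cells *$]y_{i-1},y_i[$. The set of $k$-frames is denoted by $\Omega_k\subset\mathbb R^{k+1}$.*

Frames are found by measuring length in a suitable way. For an increasing function $v$, the *$v$-length* of $[s,t]$ is $v(t)-v(s)$.

**Lemma 2.** *Let $\mathcal L$ and $\mathcal S$ be finite families of nondegenerate closed subintervals of $[\alpha,\beta]$ such that no member of $\mathcal L$ is a proper subset of a member of $\mathcal S$. Let $\eta>0$ be smaller than the length of every member of $\mathcal L$. Then there is a $C^\infty$ function $v$ on $[\alpha,\beta]$, with $v(\alpha)=0$ and $v'>0$, for which the $v$-length is*

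- *greater than $1$ on $\mathcal L\setminus\mathcal S$,*
- *equal to $1$ on $\mathcal L\cap\mathcal S$,*
- *less than $1$ on $\mathcal S\setminus\mathcal L$ and on all intervals of length at most $\eta$.*

*Proof.* See Appendix 7.1. □

**Lemma 3.** *Assume (I) and (D).*

1. *Each $\Omega_k$, $k\ge1$, is open and nonempty.*
2. *For each $k$-set $P\ne P_k$, some $k$-frame has a cell whose closure is disjoint from $P$.*
3. *If $(s,t)\in\Delta$ and $s,t\notin\bigcup_jP_j$, then $]s,t[$ is a cell of a $k$-frame for some $k$.*

*Proof.* The idea is to choose $v$ so that the gaps of $P_k$ have $v$-length one, those of smaller sets at least one, and those of larger sets at most one. Shifted unit grids are then frames. The details are in Appendix 7.2. □

*Proof of Theorem 1, sufficiency.* Let $(Y_0,\dots,Y_k)$ be uniformly distributed on $\Omega_k$, and let $u_k$ be the sum of the densities of the $k$ pairs $(Y_{i-1},Y_i)$. Every cell contains a point of $P_k$, so $u_k$ vanishes outside $\Delta$. Its integral is $k$.

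By Eq. 1, $I_{u_k}(P)$ is the expected number of cells met by $P$. For every $j$-set $P$ we thus have

$$
I_{u_k}(P)\le\min(j,k)=I_{u_k}(P_j). \tag{5}
$$

If $j=k$ and $P\ne P_k$, the inequality is strict, because the frames in Lemma 3(2) form a nonempty open set. Now put

$$
u=\sum_{k\ge1}a_ku_k .
$$

By (C), the increments $V_i-V_{i-1}$ tend to zero and hence equal $\sum_{k\ge i}a_k$. Therefore

$$
\sum_{k\ge1}a_k\min(j,k)=V_j,\qquad \iint u=\sum_{k\ge1}ka_k=\sup_jV_j<\infty .
$$

Since $a_j>0$, Eq. 5 shows that $P_j$ is the only maximizer of $I_u$ among $j$-sets, and its value is $V_j$.

Finally, the density of $(Y_{i-1},Y_i)$ at $(s,t)$ is proportional to the volume of the corresponding slice of the open set $\Omega_k$. It is positive whenever the slice is nonempty. By Lemma 3(3), $u>0$ almost everywhere on $\Delta$, so $u$ comes from a weight. □

## 4. Influence of the Smoothness of the Weight

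The weight just constructed may be discontinuous and unbounded. We now determine how much freedom remains for smooth weights. Throughout this section **the reference point is the nadir point**, so that $[\alpha,\beta]=[x_{\min},x_{\max}]$ and $\Delta$ is a triangle.

Continuity of the weight already sharpens (I) to the following condition.

- **(I\*)** *Strict interlacing: for $j<k$, the interior of every gap of $P_j$ contains a point of $P_k$.*

Equivalently, no gap of $P_j$ is contained in a gap of $P_k$.

**Proposition 1.** *If $w$ is continuous, any two optimal distributions of different sizes satisfy (I\*), whether or not they are unique.*

*Proof.* In our coordinates, the stationarity condition of Auger et al. (2012, Theorem 2) reads

$$
\int_{x_{i-1}}^{x_i}u(s,x_i)\,ds=\int_{x_i}^{x_{i+1}}u(x_i,t)\,dt\qquad(1\le i\le\mu). \tag{6}
$$

As $u>0$, two consecutive nodes determine all others. Optimal distributions that share a gap are therefore equal. In particular, the exchange of Lemma 1 changes nothing if $x_p<\beta$, since it keeps the gap $[x_p,x_{p+1}]$.

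The proof of (I) in Sec. 3.1 now applies, except for its second use of the lemma when $x_{p+1}=\beta$. In that case $p=j$ and $q=k$, and the required inequality $x_j\le y_k$ is the reflection of Eq. 4 for $i=1$. So a gap of the smaller set that lies in a gap of the larger set equals it, which we have just excluded. □

For the rest of this section, **$f$ is smooth with $f'<0$ on the closed interval $[\alpha,\beta]$**. Here *smooth* means $C^\infty$ on a neighborhood of the set in question. A weight is called smooth if it is smooth on the closed region between the front and $r$. Smooth weights correspond to functions $u$ that are smooth and positive on the closed triangle $\overline\Delta$.

### 4.1. Finitely Many Population Sizes

Positivity at every point of $\overline\Delta$ requires a second kind of building block.

**Lemma 4.** *Let $(P_\mu)_{\mu\in M}$ satisfy (I\*). Assume that $M$ is finite, or that $M=\{1,2,\dots\}$ and (D) holds. For every interval $z=[s,t]\subseteq[\alpha,\beta]$ with $s<t$, there is a smooth $u_z\ge0$ on $\overline\Delta$ with $u_z(s,t)>0$ such that:*

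1. *each $P_\mu$ maximizes $I_{u_z}$ among μ-sets, and is the only maximizer if $z$ is one of its gaps;*
2. *$I_{u_z}(P_\mu)$ is constant for all large $\mu\in M$.*

*Proof.* See Appendix 7.3. □

**Theorem 2** (Smooth weights, finitely many sizes). *Let the front and the reference point be as specified in this section, and let $M$ be a finite set of positive integers. There is a smooth weight for which each $P_\mu$, $\mu\in M$, is the only optimal μ-distribution if and only if these sets satisfy (I\*).*

*Proof.* Necessity follows from Proposition 1. For sufficiency, let $\eta>0$ be smaller than all gap lengths. Take a smooth convex $\varphi$ with $\varphi(0)=\varphi'(0)=0$, $\varphi''>0$ on $[0,\eta[$, and $\varphi''=0$ on $[\eta,\infty[$. The function $\varphi''(t-s)$ has cost $\varphi(b-a)$. By Jensen's inequality each $P_\mu$ minimizes the corresponding loss, since $\varphi$ is affine on the range of its gap lengths.

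By compactness, finitely many functions $u_z$ have a positive sum on $\{t-s\ge\eta\}\cap\overline\Delta$. We include among them one $u_z$ for a gap $z$ of each $P_\mu$, and add $\varphi''(t-s)$. The sum is smooth and positive, and it has the required unique maximizers. □

### 4.2. All Population Sizes

When all μ are prescribed, the behavior of $w$ at the front imposes one more condition.

- **(E)** *Expansions: there are smooth functions $X_0,X_1,\dots$ on $[0,1]$ with $X_0'>0$, and numbers $b_0,b_1,\dots$ with $b_1>0$, such that for every $p$, as $h=1/(\mu+1)\to0$,*

$$
\max_{0\le i\le\mu+1}\Big|x_i^\mu-\sum_{q=0}^pX_q(ih)h^q\Big|=O(h^{p+1}),\qquad V_\mu=b_0-\sum_{q=1}^pb_qh^q+O(h^{p+1}).
$$

**Theorem 3** (Smooth weights, all sizes). *Let the front and the reference point be as specified in this section. A sequence $(P_\mu,V_\mu)_{\mu\ge1}$ is realized by a smooth weight if and only if it satisfies (I\*), (C) and (E).*

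*Proof.* Conditions (I\*) and (C) are necessary by Proposition 1 and Theorem 1. Condition (E) follows by treating Eq. 6 as a difference scheme (Appendix 7.4). For the converse, we interpolate the sets by a family depending smoothly on $h$, which yields a weight that is smooth and positive at the front. Finitely many further pieces make it positive everywhere and correct the values (Appendix 7.5). □

**Remark 1.** *Appendix 7.4 shows that $(X_0^{-1})'$ is the density of Auger et al. (2012). By Theorem 3, this density places no restriction on the further terms of the expansion beyond (I\*). For smooth weights, too, positions and values are independent.*

## 5. Application to Specific Families of Point Sets

**Example 2** (Gauss nodes). Take a finite measure with support $[x_{\min},x_{\max}]$, and let $P_\mu$ be the set of zeros of its orthogonal polynomial of degree μ. The classical separation theorems state that the zeros of any higher degree meet each open interval cut out by the zeros of a lower degree. Moreover, every subinterval contains a zero for all large degrees (Szegő, 1975, Sec. 3.3 and Theorem 6.1.1). Thus (I\*) and (D) hold, and one weight makes the Gauss nodes optimal for all μ.

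The values may be prescribed as, for instance, $1-2^{-\mu}$ or $1-1/\log(\mu+e)$. In the setting of Sec. 4, any finite number of these sets is optimal for a smooth weight. The whole sequence of Chebyshev nodes is not, since their first gap has length $O(\mu^{-2})$, contrary to (E).

**Example 3** (Exact greedy selection). Adding the best point one at a time misses the optimum of the unweighted hypervolume already on linear fronts (Ishibuchi et al., 2020). With the nadir point as reference point, no continuous weight repairs this: nested sets of sizes μ and $\mu+1$ share a gap, which Proposition 1 forbids.

General weights behave differently. Let $p_1,p_2,\dots$ be *any* dense sequence of distinct points of $]x_{\min},x_{\max}[$. The sets $P_\mu=\{p_1,\dots,p_\mu\}$ satisfy (I) and (D). Hence there is a weight for which greedy selection picks exactly this sequence and is optimal after every step. If ever longer blocks of the sequence lie alternately in the two halves of the front, the optimal μ-distributions have no limit distribution at all.

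**Corollary 1** (Exactly equal distances). *In the setting of Sec. 4, there is a smooth weight such that, for every μ, the optimal μ-distribution is unique and divides the front into $\mu+1$ pieces whose chords have the same Euclidean length.*

*Proof.* The chord length of a piece increases strictly when the piece is enlarged. Prolong the front to the right by a decreasing ray, and take $\mu+1$ steps of chord length $\rho$ from the left extreme. The final point depends continuously and strictly increasingly on $\rho$, so it is the right extreme for exactly one value $\rho_\mu$. This defines $P_\mu$. The numbers $\rho_\mu$ decrease strictly, which gives (I\*).

Scale the front to length one and use arc length $\xi$. An arc of a monotone curve is at most $\sqrt2$ times as long as its chord, so all gaps are $O(1/\mu)$. The chord over $[\xi,\xi+g]$ has length $g+g^3S(\xi,g)$ with $S$ smooth. Equality of consecutive chords is therefore a recurrence of the form in Lemma 5 (Appendix 7.4), which provides the expansion of the positions. Theorem 3 now applies with $V_\mu=\mu/(\mu+1)$. □

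## 6. Conclusions

On the bi-objective fronts considered here, a weight controls far more than a limit density. It can fix every point of every optimal μ-distribution and every optimal value, subject only to interlacing, denseness and bounded concave growth. In the smooth setting of Sec. 4, whether finitely many desired sets are compatible is decided by the order of their points alone.

The results have limits. The constructed weights depend on the front, and the smooth characterizations are proved only for the nadir point as reference point.

The restriction to two objectives is essential, since concavity fails with three. Consider the front $\{z\ge0:z_1+z_2+z_3=1\}$ with $r=(2,2,2)$. Put unit mass uniformly on each of the six cubes of side $0.1$ whose lower corners are $e_i$ and $e_i\vee(\frac13,\frac13,\frac13)$, for $i=1,2,3$. A front point that dominates part of the cube at $e_i$ has $z_i\ge0.8$ and reaches no cube of another index. It follows that $V_1=3$, $V_2=4$ and $V_3=6$, so $2V_2<V_1+V_3$. This persists when a small constant is added to the weight. We do not know which conditions replace (I) and (C) in higher dimensions.

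## 7. Appendix

### 7.1. Proof of Lemma 2

For $s\in[\alpha,\beta]$ define

$$
\begin{aligned}
\mathrm{lo}(s)&=\max\big(\{s+\eta\}\cup\{t':[s',t']\in\mathcal S,\ s'\le s\}\big),\\
\mathrm{hi}(s)&=\min\big(\{\beta+2\eta\}\cup\{t':[s',t']\in\mathcal L,\ s'\ge s\}\big).
\end{aligned}
$$

Both functions are nondecreasing, and $\mathrm{hi}(s)>s+\eta$. If $\mathrm{lo}(s)\ge\mathrm{hi}(s)$, both values come from intervals, and the one from $\mathcal L$ lies in the one from $\mathcal S$. By hypothesis the two are equal. Hence $\mathrm{lo}(s)\le\mathrm{hi}(s)$, with equality only if $[s,\mathrm{hi}(s)]\in\mathcal L\cap\mathcal S$.

Fix a strictly increasing $\lambda:[\alpha,\beta]\to\,]0,1[$. At $\alpha$, at $\beta$, and at all left endpoints of the given intervals, set

$$
T(s)=(1-\lambda(s))\,\mathrm{lo}(s)+\lambda(s)\,\mathrm{hi}(s).
$$

Then $T(s)>s+\eta$. For two such points $s<s'$,

$$
T(s)\le(1-\lambda(s'))\,\mathrm{lo}(s)+\lambda(s')\,\mathrm{hi}(s)\le T(s').
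$$

Equality throughout would force $\mathrm{lo}(s)=\mathrm{hi}(s)=\mathrm{lo}(s')=\mathrm{hi}(s')=:t$. Then $[s',t]\in\mathcal L$ would be a proper subset of $[s,t]\in\mathcal S$. Linear interpolation therefore gives a continuous, strictly increasing $T$ on $[\alpha,\beta]$ with $T(s)>s+\eta$.

For $[s,t]\in\mathcal L$ we have $T(s)\le\mathrm{hi}(s)\le t$. For $[s,t]\in\mathcal S$ we have $T(s)\ge\mathrm{lo}(s)\ge t$. In both cases, $T(s)=t$ holds exactly when $[s,t]\in\mathcal L\cap\mathcal S$.

Let $v$ map $[\alpha,T(\alpha)]$ affinely and increasingly onto $[0,1]$, and extend it to $[\alpha,T(\beta)]$ by $v(T(s))=v(s)+1$. This takes finitely many steps and gives a continuous, strictly increasing function. Since $v(t)-v(s)-1$ has the sign of $t-T(s)$, all the required inequalities hold.

By compactness, the $v$-lengths of intervals of length at most $\eta$ are bounded away from $1$. We may thus replace $v$ by a smooth function with positive derivative that agrees with it at all endpoints of the given intervals and on a sufficiently fine grid containing $\alpha$ and $\beta$. □

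### 7.2. Proof of Lemma 3

*Rulers.* Call a smooth $v$ with $v(\alpha)=0$ and $v'>0$ a *$k$-ruler* if there are $\eta>0$ and $N>k$ such that:

- the gaps of $P_j$ have $v$-length at least $1$ for $1\le j\le k$, and at most $1$ for $k\le j\le N$;
- intervals of length at most $\eta$ have $v$-length less than $1$;
- for $j>N$, neighboring points of $P_j$ are at distance at most $\eta$.

To obtain a $k$-ruler, let $\mathcal L$ consist of the gaps of $P_1,\dots,P_k$ and choose $\eta$ below their lengths. Choose $N$ by (D), and let $\mathcal S$ consist of the gaps of $P_k,\dots,P_N$. By (I), Lemma 2 applies. Every $k$-ruler satisfies $v(x_i^k)=i$ for $0\le i\le k+1$.

Call $\theta\in\,]0,1[$ *generic* if it is not the fractional part of $v$ at a node of $P_1,\dots,P_N$. We claim that for generic $\theta$ the points $y_i=v^{-1}(i+\theta)$, $0\le i\le k$, form a $k$-frame.

- For $j\le k$, the points of $P_j$ have $v$-values in $[1,k]$ that are at least $1$ apart, and none is a $y_i$. They lie in $j$ different cells.
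- For $k<j\le N$, the closure of a cell missed by $P_j$ would lie in the interior of a gap. That gap would have $v$-length greater than $1$.
- For $j>N$, a missed cell could only lie in the first or last gap of $P_j$. By (I), these are contained in the first and last gap of $P_k$. This is impossible, as every cell contains a point of $P_k$.

*Part 1.* We have just shown that $\Omega_k\ne\emptyset$. In any $k$-frame, each cell contains a point of $P_k$ and hence a nondegenerate compact subinterval of $[x_{\min},x_{\max}]$. These subintervals stay in their cells under small perturbations of the frame, and by (D) all but finitely many $P_j$ meet each of them. For the remaining $P_j$, a cell that is met is still met after a small perturbation, and the count cannot exceed $\min(j,k)$. So $\Omega_k$ is open.

*Part 2.* Let $P=\{p_1<\dots<p_k\}$ meet the closure of every cell of the frames obtained from one $k$-ruler. For all but finitely many $\theta$, no point of $P$ is a $y_i$, and then $i-1+\theta<v(p_i)<i+\theta$. Letting $\theta\to0$ and $\theta\to1$ gives $v(p_i)=i$, that is, $P=P_k$.

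*Part 3.* Let $z=[s,t]$. By (D), $z$ contains two points of some $P_j$. Let $k+1\ge2$ be the least such $j$. Then $z$ contains no gap of $P_1,\dots,P_k$, and its interior contains a gap $[x_i^{k+1},x_{i+1}^{k+1}]$ with $1\le i\le k$. By (I), $z$ lies in no gap of any $P_j$ with $j\ge k+1$.

The same holds for $j=k$. Indeed, for a $(k+1)$-ruler $\tilde v$, the $k+1$ gaps of $P_k$ have $\tilde v$-length at least $1$ each and $k+2$ in total. So $i\le\tilde v(x_i^k)\le i+1$, and $x_i^k\in[x_i^{k+1},x_{i+1}^{k+1}]$ is an interior point of $z$.

We may therefore add $z$ to both $\mathcal L$ and $\mathcal S$ in the construction above, with $\eta$ also below the length of $z$. This gives a $k$-ruler with $v(t)=v(s)+1$. Let $\psi$ be smooth, equal to $1$ at $s$ and $t$, and equal to $0$ at all nodes of $P_1,\dots,P_N$. For small $\varepsilon$, the function $v+\varepsilon\psi$ is again a $k$-ruler giving $z$ length one. We can choose $\varepsilon$ so that its value at $s$ has a generic fractional part $\theta$. Then $]s,t[$ is a cell of the corresponding frame. □

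### 7.3. Proof of Lemma 4

Add $P_0=\emptyset$, whose only gap is $[\alpha,\beta]$, to the family. This preserves (I\*). Below, $j$ ranges over $M\cup\{0\}$. We distinguish two cases.

- If $z$ is a gap of some $P_k$, let $\mathcal L$ consist of the gaps of the $P_j$ with $j\le k$, and $\mathcal S$ of those with $k\le j\le N$.
- Otherwise, let $k$ be the least index for which $z$ contains a gap of $P_k$. If there is none, then $M$ is finite and we put $k=1+\max M$. Let $\mathcal L$ consist of $z$ and the gaps with $j<k$, and $\mathcal S$ of $z$ and the gaps with $k\le j\le N$.

Here $\eta$ is chosen below all lengths in $\mathcal L$, and $N\ge k$ is so large that all gaps with $j>N$ have length at most $\eta$.

In the second case, $z$ lies in no gap with $j\ge k$. Otherwise that gap would contain a gap of $P_k$, so (I\*) would give $j=k$ and make $z$ itself a gap. Together with (I\*) and the minimality of $k$, this shows that Lemma 2 applies in both cases. The family $\mathcal L\cap\mathcal S$ consists of the gaps of $P_k$ in the first case, and of $z$ alone in the second.

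Thus $z$ has $v$-length $1$. Moreover, there is an $\varepsilon\in\,]0,1[$ such that, for each $j$, the $v$-lengths of the gaps of $P_j$ are all at least $1+\varepsilon$, all equal to $1$, or all at most $1-\varepsilon$.

Mollifying $(y-1)_+=\max(y-1,0)$ with an even kernel gives a smooth convex $\varphi$ with $\varphi(y)=(y-1)_+$ for $|y-1|\ge\varepsilon$ and $\varphi''(1)>0$. Put

$$
u_z(a,b)=\varphi''(v(b)-v(a))\,v'(a)\,v'(b).
$$

Then $u_z(s,t)>0$, and the associated cost is $\varphi(v(b)-v(a))$. By Jensen's inequality, every μ-set has loss at least $(\mu+1)\,\varphi(v(\beta)/(\mu+1))$. The set $P_\mu$ attains this bound in each of the three alternatives.

If $z$ is a gap of $P_\mu$, then $v(\beta)=\mu+1$. Since $\varphi''(1)>0$, equality then forces all $v$-lengths to be $1$, which determines the set. Finally, the loss of $P_\mu$ is zero for $\mu>N$. □

### 7.4. Proof of Theorem 3: Necessity of (E)

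**Lemma 5.** *For each $n$, let $0=\xi_0<\dots<\xi_n=1$ be given, and put $h=1/n$ and $g_i=\xi_{i+1}-\xi_i$. Assume that $\max_ig_i=O(h)$ and that, for large $n$,*

$$
g_i-g_{i-1}=R(\xi_i,g_{i-1},g_i)\qquad(0<i<n), \tag{7}
$$

*where $R$ is smooth near $[0,1]\times\{(0,0)\}$ and $R(\xi,g,g')=O(|g|^3+|g'|^3)$. Then there are smooth functions $Z_1,Z_2,\dots$ such that, for every $p$ and uniformly in $i$,*

$$
\xi_i=ih+\sum_{q=1}^pZ_q(ih)h^q+O(h^{p+1}).
$$

*Proof.* Put $Z(\theta,h)=\theta+\sum_{q=1}^pZ_q(\theta)h^q$. Insert its values at $\theta-h$, $\theta$ and $\theta+h$ into Eq. 7 and expand in $h$. Both sides are $O(h^3)$.

The function $Z_q$ first enters the left side as $Z_q''h^{q+2}$, and it enters the right side only from order $h^{q+3}$ on. Comparing coefficients of $h^{q+2}$ therefore prescribes $Z_q''$ in terms of $Z_1,\dots,Z_{q-1}$. We solve these equations successively with $Z_q(0)=Z_q(1)=0$. The numbers $Z(ih,h)$ then satisfy Eq. 7 up to an error $O(h^{p+3})$.

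Let $e_i=\xi_i-Z(ih,h)$, $d_i=e_{i+1}-e_i$, and $d=\max_i|d_i|$. As $e_0=e_n=0$, we have $|e_i|\le d/h$ and $\sum_id_i=0$. In the relevant range, $\partial_\xi R=O(h^3)$ and the other two partial derivatives of $R$ are $O(h^2)$. Subtracting the two recurrences gives

$$
|d_i-d_{i-1}|\le C(h^2d+h^{p+3}).
$$

Since the $d_i$ sum to zero, $d\le\sum_i|d_i-d_{i-1}|\le C(hd+h^{p+2})$. Hence $d=O(h^{p+2})$ and $e_i=O(h^{p+1})$. □

Now let a smooth weight realize $(P_\mu,V_\mu)$. We pass to the coordinate $\xi=\int_\alpha^x\delta$, where $\delta$ is the probability density proportional to $\sqrt{u(x,x)}=\sqrt{-f'(x)w(x,f(x))}$. This replaces $u(s,t)$ by $u(s,t)/(\delta(s)\delta(t))$. We may thus assume that $[\alpha,\beta]=[0,1]$ and that $u$ equals a constant $\gamma>0$ on the diagonal.

*The gaps are $O(h)$.* Some point of $P_\mu$ has adjacent gaps of total length at most $2/\mu$. Deleting it loses at most $(\max u)/\mu^2$. Inserting the midpoint of the longest remaining gap gains at least $(\min u)(\max_ig_i)^2/4$. By optimality, $\max_ig_i=O(1/\mu)$.

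*Positions.* On the diagonal, $\partial_tu=-\partial_su=:2\sigma(\xi)$. By Taylor's formula, Eq. 6 becomes

$$
\gamma g_{i-1}+\sigma(\xi_i)g_{i-1}^2+g_{i-1}^3S_-(\xi_i,g_{i-1})=\gamma g_i+\sigma(\xi_i)g_i^2+g_i^3S_+(\xi_i,g_i)
$$

with smooth $S_\pm$. For large μ this is equivalent to

$$
g_i-g_{i-1}=\frac{g_{i-1}^3S_-(\xi_i,g_{i-1})-g_i^3S_+(\xi_i,g_i)}{\gamma+\sigma(\xi_i)(g_{i-1}+g_i)}.
$$

Lemma 5 applies. Composing with the inverse of $x\mapsto\xi$ gives the first expansion in (E), and $X_0$ is this inverse.

*Values.* We have $c(a,b)=(b-a)^2\tilde c(a,b)$ with $\tilde c$ smooth and $\tilde c(a,a)=\gamma/2$. Replacing each $\xi_i$ by $Z(ih,h)$ therefore changes the loss by $O(h^{p+1})$. The result has the form $h^2\sum_{i=0}^{\mu}\Phi(ih,h)$, with $\Phi$ smooth and $\Phi(\cdot,0)=\gamma/2$. The Taylor and Euler–Maclaurin formulas give the second expansion, with $b_1=\gamma/2>0$. Its coefficients do not depend on $p$, by the uniqueness of asymptotic expansions. □

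### 7.5. Proof of Theorem 3: Sufficiency

Condition (E) implies (D), so Lemmas 3 and 4 are available. We write $n=\mu+1$ for the number of gaps of $P_\mu$.

**Step 1: Interpolation.** There are smooth functions $X$ on $[0,1]^2$ and $\ell$ on $[0,1]$ with

$$
X(i/n,1/n)=x_i^{n-1},\qquad \ell(1/n)=b_0-V_{n-1}\qquad(n\ge1,\ 0\le i\le n),
$$

and with $X(0,h)=\alpha$, $X(1,h)=\beta$, $X(\cdot,0)=X_0$, $\ell(0)=0$ and $\ell'(0)=b_1$.

To construct $X$, note that (E) for $i=0$ and $i=n$ gives $X_0(0)=\alpha$, $X_0(1)=\beta$, and $X_q(0)=X_q(1)=0$ for $q\ge1$. Let $\zeta$ be smooth, supported in $]-\frac12,\frac12[$, and equal to $1$ near $0$. As in Borel's lemma, the series

$$
X_0(\theta)+\sum_{q\ge1}X_q(\theta)h^q\zeta(h/\varepsilon_q)
$$

is smooth and has the prescribed Taylor series at $h=0$ if $\varepsilon_q\to0$ fast enough. The differences $e_{n,i}$ between $x_i^{n-1}$ and its values at $(i/n,1/n)$ are $O(n^{-p})$ for every $p$, uniformly in $i$. We add

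$$
\sum_{n\ge2}\ \sum_{0<i<n}e_{n,i}\,\zeta(n\theta-i)\,\zeta(1/h-n).
$$

The bumps have disjoint supports, and their derivatives of any fixed order grow polynomially in $n$. So the sum extends smoothly by zero to $h\le0$. The function $\ell$ is obtained in the same way.

Put $A=(h\ell)''$. Then $A(0)=2b_1>0$, and integration by parts gives

$$
\ell(1/n)=\int_0^1(1-nh)_+A(h)\,dh. \tag{8}
$$

**Step 2: A sign property.** Choose $h_*>0$ such that, for $0\le h\le h_*$, we have $A(h)>0$ and $X(\cdot,h)$ has a smooth inverse $\Theta(\cdot,h)$. Write $\Theta(t,h)-\Theta(s,h)=(t-s)D(s,t,h)$, where $D$ is smooth and positive, and define

$$
G(s,t,h)=\Theta(t,h)-\Theta(s,h)-h=D\cdot\big(t-s-h/D\big).
$$

After decreasing $h_*$, we may assume that $\partial_h(h/D)>0$ for all $s,t$ and $0\le h\le h_*$.

Let $[s,t]$ be a gap of $P_{n-1}$. If $1/n\le h_*$, then $G(s,t,1/n)=0$, and so $G(s,t,h)$ has the sign of $1/n-h$ on $[0,h_*]$. For the finitely many gaps with $1/n>h_*$, we have $G>0$ for small $h$. Hence there is an $h_0\in\,]0,h_*/3]$ such that

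$$
\operatorname{sign}G(s,t,h)=\operatorname{sign}(1/n-h)\quad\text{for all }n,\text{ all gaps }[s,t]\text{ of }P_{n-1},\text{ and }0\le h\le h_0. \tag{9}
$$

**Step 3: The weight near the front.** Let $h_1\in\,]0,h_0[$, to be fixed in Step 4. Let $\chi$ be smooth, equal to $1$ for $h\le h_1$, equal to $0$ for $h\ge h_0$, and strictly between $0$ and $1$ otherwise. Put $B=\chi A$ and

$$
c^\circ(s,t)=\int_0^{h_0}G(s,t,h)_+\,B(h)\,dh .
$$

Where $t-s<h_*/D(s,t,h_*)$, the function $G(s,t,\cdot)$ has a unique zero $H(s,t)\in[0,h_*[$, and $\partial_hG<0$ at this zero. Thus $H$ is smooth, $H(s,s)=0$, and $\partial_tH>0$. In this region $c^\circ=\int_0^HGB\,dh$, so

$$
\partial_sc^\circ=-\int_0^H\partial_x\Theta(s,h)B(h)\,dh,\qquad u^\circ:=-\partial_t\partial_sc^\circ=\partial_x\Theta(s,H)\,B(H)\,\partial_tH .
$$

Where $t-s>h_0/D(s,t,h_0)$, we have $c^\circ=\int_0^{h_0}GB\,dh$, and the mixed derivative $u^\circ$ vanishes.

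These two relatively open regions cover $\overline\Delta$. So $u^\circ$ is smooth and nonnegative. It is positive on

$$
\mathcal N=\{(s,t)\in\overline\Delta:\ t-s<h_0/D(s,t,h_0)\},
$$

a neighborhood of the diagonal that does not depend on $h_1$. As $c^\circ$ and $\partial_sc^\circ$ vanish on the diagonal, $c^\circ$ is the cost associated with $u^\circ$.

For any set with $n$ gaps, the values of $G$ on its gaps add up to $1-nh$. Its loss is therefore at least

$$
\int_0^{h_0}(1-nh)_+B(h)\,dh, \tag{10}
$$

and $P_{n-1}$ attains this bound by Eq. 9.

If $1/n<h_0$, no other set attains it. Indeed, equality implies $\sum G_+=(1-nh)_+$ on all of $]0,h_0[$ by continuity. At $h=1/n$ this forces $G=0$ on every gap, which determines the nodes.

**Step 4: Positivity and values.** The set $\overline\Delta\setminus\mathcal N$ is compact and avoids the diagonal. Let $u^+$ be a finite sum of functions $u_z$ from Lemma 4 that is positive on it. We include one $u_z$ for a gap $z$ of each $P_{n-1}$ with $1/n\ge h_0$.

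For a function $u$, write $a_k(u)=2I_u(P_k)-I_u(P_{k-1})-I_u(P_{k+1})$. By Lemma 4(2), there is a $K$ with $a_k(u^+)=0$ for $k\ge K$. We now fix $h_1<\min(h_0,1/K)$. The function

$$
\kappa_k(h)=(1-kh)_+-2(1-(k+1)h)_++(1-(k+2)h)_+
$$

is positive on $]\frac1{k+2},\frac1k[$ and zero elsewhere. By Eq. 8 and Eq. 10,

$$
a_k-a_k(u^\circ)=\int_0^1\kappa_k\,(1-\chi)\,A\,dh .
$$

If $1/(k+2)\ge h_0$, this equals $a_k$, which is positive by (C). Otherwise $1/k<3h_0\le h_*$, so $A>0$ on the support of $\kappa_k$. Altogether, the difference is positive for $k<1/h_1$ and zero for $k\ge1/h_1$. For small $\varepsilon>0$, the numbers

$$
a_k'=a_k-a_k(u^\circ)-\varepsilon a_k(u^+)
$$

are thus nonnegative, and only finitely many are nonzero.

Define $\tilde u_k$ like $u_k$ in Sec. 3.2, but draw the frame from a smooth density with compact support in $\Omega_k$. Then $\tilde u_k$ is smooth and satisfies Eq. 5. In particular, $a_j(\tilde u_k)$ is $1$ for $j=k$ and $0$ otherwise. The function

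$$
u=u^\circ+\varepsilon u^++\sum_ka_k'\tilde u_k
$$

is smooth and positive on $\overline\Delta$. Each $P_\mu$ maximizes the indicator of every summand, and it is the only maximizer for $u^\circ$ or for $u^+$.

Finally, $a_k(u)=a_k$ for all $k$. So $I_u(P_\mu)-V_\mu$ is affine in μ. It is also bounded and vanishes at $\mu=0$, and hence vanishes identically. □
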